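# Semi-Separable Lyapunov Certificates for PDE-ODE Coupled Systems Can Require Exponential Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the polynomial degree that the Linear Matrix Inequality (LMI) stability test of Das, Shivakumar, Weiland and Peet needs on an explicit family of PDE-ODE coupled systems. For even $n$ and $0<\delta\le1/8$, the system is a ring of $n$ Schrödinger equations with damping $\delta$, closed through one complex ODE state. Its coefficients are constant and at most one in modulus, and its overshoot and decay rate have bounds independent of $n$. The test certifies every member of the family, but the least sufficient degree lies between $(8\delta)^{-n/4}/(4\pi n^2)-2$ and $(C/\delta)^{n/4}$, for an absolute constant $C$. For fixed $\delta<1/8$ the degree is thus exponential in the number of PDEs. For fixed $n$, the decay rate certified at degree $d$ has an error of exact order $d^{-4/n}$. The lower bound comes from a bound on the rank of the kernel, which also holds for other separable bases, other positivity tests and non-coercive Lyapunov functions. After the interval is folded at its midpoint, the same systems are certified at a bounded degree.

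**Keywords:** PDE-ODE Systems, Lyapunov Function, Semi-Separable Kernel, Linear Matrix Inequality, Degree Lower Bound.

## 1. Introduction

A flexible structure attached to a lumped controller is modelled by Partial Differential Equations (PDEs) coupled with Ordinary Differential Equations (ODEs). We consider linear models with constant coefficients,

$$\dot x=Ax+C_1z_b,\qquad \dot z=A_0z+A_1z_s+A_2z_{ss}+B_1x,\qquad B_cz_b=0, \tag{1}$$

where $z_b$ collects the values of $z$ and $z_s$ at the two ends of an interval. Das et al. (2018) test the stability of a class containing (1) with quadratic Lyapunov functions built from polynomial multipliers and semi-separable polynomial kernels. At degree $d$, the test is an LMI whose size is polynomial in $d$ and in the number of equations. Its scalability therefore depends on how large $d$ must be.

Experiments favour small degrees. Peet (2018) recovers several stability thresholds with $d=1$, and also admits weight functions and arbitrary bases. Peet (2026) weakens the conditions further by allowing non-coercive functions and functions of $z_{ss}$. For systems with one delay, Bajodek et al. (2022) prove that a related Legendre hierarchy becomes necessary, and they estimate the order needed.

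In the other direction, Bastin and Coron (2011) show that Lyapunov functions consisting of a multiplier alone can fail to exist for hyperbolic systems. Degree lower bounds are known for switched systems (Ahmadi and Jungers, 2016) and nonlinear ODEs (Zhao et al., 2026), where the degree is taken in the state. These results do not bound the degree of the kernel of a quadratic Lyapunov function. We know of no earlier bound on that degree which is exponential in the number of PDEs for uniformly stable systems with bounded data.

The contribution of this paper is a family of systems (1), indexed by an even $n\ge2$ and a damping $0<\delta\le1/8$, with the following properties.

- The semigroup has norm at most $C\delta^{-1}e^{-\delta t/2}$, with $C$ absolute (Theorem 9).
- The least degree $d^*$ at which the test succeeds is finite and satisfies (Theorem 13)
$$\frac{(8\delta)^{-n/4}}{4\pi n^2}-2\ \le\ d^*\ \le\ \Big(\frac C\delta\Big)^{n/4}. \tag{2}$$
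- A corresponding lower bound holds for the rank of every semi-separable Lyapunov kernel, including those of the later variants above (Theorem 11).
- An equivalent folded description passes the test at a degree independent of $n$ and $\delta$ (Theorem 9).

The equations form a ring whose links alternately transmit the odd and the even part of a function, so no signal crosses two consecutive links. However, multiplication by $\operatorname{sign}(s)$ exchanges even and odd functions, and it changes a semi-separable form only by a term of finite rank. On a subspace of finite codimension, such a Lyapunov function must therefore behave as though signals went all the way round. For the $m$-th mode, this fictitious loop gains about $1/\delta$ at each link and loses $m^{-4}$ in the ODE. This explains the exponent in (2).

Section 2 describes the system and the test. Section 3 proves two properties of the operator class, and Section 4 collects identities for the ring. Section 5 proves the main theorems, Section 6 illustrates them, and Section 7 concludes. Two computations are placed in the appendices.

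## 2. Preliminaries

### 2.1 Notation

Functions are defined on $[-1,1]$ and take values in $\mathbb C$, which we identify with $\mathbb R^2$. Primes denote derivatives in $s$, $\langle f,g\rangle=\int f\bar g\,ds$, and $W^2$ is the Sobolev space of order two. The state $v=(x,z)$ lies in $X=\mathbb C\times L_2^n$, with real inner product $\langle\cdot,\cdot\rangle_X$. Quadratic forms are real unless called Hermitian. The letters $c,C$ denote positive absolute constants. We put

$$\gamma f=\begin{bmatrix}f(-1)\\ f(1)\end{bmatrix},\qquad \beta f=\gamma f+\begin{bmatrix}-f'(-1)\\ f'(1)\end{bmatrix},\qquad \Pi_j=\frac12\begin{bmatrix}1&(-1)^j\\(-1)^j&1\end{bmatrix}.$$

We say that $f$ has *parity $j$* if $f(-s)=(-1)^jf(s)$, and we write $f^{[j]}$ for the part of $f$ of parity $j$. Then $\gamma f^{[j]}=\Pi_j\gamma f$ and $\beta f^{[j]}=\Pi_j\beta f$.

### 2.2 The PDE-ODE Ring

Let $n\ge2$ be even. Unless stated otherwise, $0<\delta\le1/8$.

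*A. ODE Model.* With $\xi_0(f)=\frac12(f(-1)+f(1))$,
$$\dot x=-\delta x+\xi_0(z_n). \tag{3a}$$

*B. PDE Model.*
$$\dot z_1=iz_1''-\delta z_1+x,\qquad \dot z_j=iz_j''-\delta z_j\quad(2\le j\le n). \tag{3b}$$

*C. Boundary Interconnection.*
$$\beta z_1=0,\qquad \beta z_{j+1}=\Pi_j\gamma z_j\quad(1\le j<n). \tag{3c}$$

In real coordinates, (3) has the form (1), with two ODEs, $2n$ PDEs, an invertible $A_2$, and all matrix entries in $\{0,\pm\frac12,\pm1,-\delta\}$. We write it as $\dot v=\bar Av$. The domain $\mathcal D$ consists of the states with $z_j\in W^2$ that satisfy (3c). For a form $V$, $\dot V$ denotes its derivative along (3).

### 2.3 The LMI Stability Test

An *operator of degree $d$* is a map

$$(\mathcal Rz)(s)=R_0(s)z(s)+\int_{-1}^sR_1(s,\eta)z(\eta)\,d\eta+\int_s^1R_2(s,\eta)z(\eta)\,d\eta \tag{4}$$

whose $R_i$ are real polynomial matrices of total degree at most $d$. We use two facts from Das et al. (2018, Lemmas 4 and 6).

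- A composition of operators of degrees $d$ and $d'$ has degree $d+d'+1$.
- If no nonzero affine function satisfies the boundary conditions, then $z$ is obtained from $z''$ by an operator of degree two, and $z_b$ is the integral of $z''$ against an affine kernel.

The hypothesis holds for (3c) by induction on $j$, since $\beta$ is injective on affine functions. We call $v_f=(x,z'')$ the fundamental state.

**Definition 1.** Let $\Phi_d$ be the cone of forms $\|Ux+\mathcal Rz\|^2$, where $U$ is a constant matrix, $\mathcal R$ has degree $d$, and the number of rows is arbitrary. Let $\Phi_d'$ be the cone of forms on $\mathcal D$ that belong to $\Phi_d$ when written in terms of $v_f$. A system *passes the test at degree $d$* if there are a form $V$ and an $\epsilon>0$ with

$$V-\epsilon\|v\|^2\in\Phi_d,\qquad -\dot V-\epsilon\|v\|^2\in\Phi_d'. \tag{5}$$

This is the test of Das et al. (2018, Theorem 10) with monomial bases of degree $d$. The cone is written in the factored form used in the proof of their Theorem 3.

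## 3. Two Properties of the Class of Operators

The first property leads to the lower bound and the second to the upper bound.

### 3.1 Separation Rank of the Operators

**Definition 2.** Let $\chi_\pm(x,z)=(0,1_{\{\pm s>0\}}z)$, and let $\mathcal P$ be a bounded self-adjoint real-linear operator on $X$. Its *separation rank* is the real rank of $\chi_+\mathcal P\chi_-$. We call $\mathcal P$ a *Lyapunov operator* if one of the forms

$$\text{(I)}\quad V(v)=\langle v,\mathcal Pv\rangle_X,\qquad\qquad \text{(II)}\quad V(v)=\langle v_f,\mathcal Pv_f\rangle_X$$

is positive on $\mathcal D\setminus\{0\}$ and nonincreasing along all solutions starting in $\mathcal D$.

Neither coercivity nor strict decrease is required. Every solution of (5) is of type (I). A form with $V\ge0$ and $\dot V\le-\epsilon\|v\|^2$ also qualifies, because integrating the second inequality makes $V$ positive. The two types thus include the candidates considered by Peet (2026).

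If the kernel of $\mathcal P$ on $\{\eta<s\}$ is a polynomial of degree $k$, the separation rank is at most $2n(k+1)$. The next lemma treats general bases and weights.

**Lemma 3.** *Suppose $\langle v,\mathcal Pv\rangle_X$ is a multiple of $\|v\|^2$ plus a finite sum of terms $\int g(s)|Ux+\mathcal Rz|^2ds$, with $g$ bounded and $\mathcal R$ a bounded operator of the shape (4), not necessarily polynomial. Suppose that, as functions of $\eta$, all entries of the kernels lie in one $m$-dimensional space of real $L_2$ functions. Then the separation rank is at most $4nm$.*

*Proof.* Let $z$ be supported in $[-1,0]$ and $\tilde z$ in $[0,1]$. Require every component of both to be orthogonal to the given space. This imposes at most $2nm$ real conditions on each. Then $\mathcal Rz$ vanishes for $s>0$ and $\mathcal R\tilde z$ vanishes for $s<0$, so $\langle(0,\tilde z),\mathcal P(0,z)\rangle_X=0$. A bilinear form that vanishes on a product of two subspaces has rank at most the sum of their codimensions. ∎

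### 3.2 Positivity of Elementary Forms

**Definition 4.** A form is *elementary of order $k$* if it equals $\sum_jc_j\|z_j\|^2$ plus a quadratic form in $x$, $z_b$ and the moments $\int s^lz_j\,ds$, $l\le k$. We write $F\preceq G$, *with order $k$*, if $G-F$ is the sum of

- an elementary form of order $k$ that is nonnegative on $\mathcal D$, and
- finitely many squares $\|U(s)x+\mathcal Rz\|^2$, where the polynomial matrix $U$ and the operator $\mathcal R$ have degree four.

**Lemma 5.** *If $0\preceq F$ with order $k\ge1$, then $F\in\Phi'_{Ck}$. If the elementary part does not involve $z_b$, then also $F\in\Phi_{Ck}$.*

*Proof.* Let $\pi_k$ be the orthogonal projection onto polynomials of degree at most $k$. It is an operator of degree $2k$. We split norms along this projection, as in the Bessel–Legendre method of Seuret and Gouaisbaut (2015).

A square in Definition 4 equals $\|(I-\pi_4)\mathcal Rz\|^2+\|\pi_4(Ux+\mathcal Rz)\|^2$. The second term is a sum of squares of linear combinations of $x$ and moments of bounded order. Both terms therefore lie in $\Phi_C$.

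Write the elementary part as $\sum_jc_j\|z_j-\pi_kz_j\|^2+q$, where $q$ depends only on $x$, $z_b$ and the moments. Let $\mathcal Z$ be the space of smooth functions, compactly supported in $(-1,1)$, that lie in $\ker\pi_k$. Taking one $z_j$ in $\mathcal Z$ and the rest of the state zero gives $c_j\ge0$.

Adding elements of $\mathcal Z$ to the $z_j$ preserves both $\mathcal D$ and $q$. Since $\mathcal Z$ is dense in $\ker\pi_k$, this can make $z-\pi_kz$ arbitrarily small. Hence $q\ge0$ on $\mathcal D$, and $q$ is a sum of squares of linear combinations of its arguments. This proves the second claim. Substituting for $z$ and $z_b$ in terms of $z''$ proves the first. ∎

## 4. Identities for the Ring

Let $Df=-f''$ on $\{f\in W^2:\beta f=0\}$. This operator is self-adjoint and positive definite, has compact resolvent, and preserves parity. For a fixed parity, let $e_0,e_1,\dots$ be its real orthonormal eigenfunctions, with eigenvalues $\omega_0<\omega_1<\cdots$.

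**Lemma 6.** *For either parity,*
$$\max\{\tfrac12,\pi^2m^2\}<\omega_m<\pi^2(m+1)^2,\qquad |\omega_m-\omega_k|\ge\tfrac12\pi^2(m-k)^2.$$
*The even eigenfunctions can be taken as $e_m=c_m\cos(\sqrt{\omega_m}\,s)$ with $0<c_m\le1$.*

*Proof.* Put $\kappa_m=\sqrt{\omega_m}$. In the even case $\kappa\tan\kappa=1$, so $\kappa_m\in(m\pi,m\pi+\pi/2)$ and $\kappa_0>\pi/4$. In the odd case $\tan\kappa=-\kappa$, so $\kappa_m\in(m\pi+\pi/2,(m+1)\pi)$. In both cases $|\kappa_m-\kappa_k|\ge\pi|m-k|/2$ and $\kappa_m+\kappa_k\ge\pi|m-k|$. Finally, in the even case $\int\cos^2(\kappa_ms)\,ds=1+\sin(2\kappa_m)/(2\kappa_m)\ge1$. ∎

Define $q_1=1$, $q_{l+1}=D^{-1}q_l$, and $\xi_l(f)=\frac12\int q_lf\,ds$ for $l\ge1$. Each $q_l$ is an even real polynomial of degree $2l-2$; for example, $q_2=(3-s^2)/2$. Green's formula reads

$$\int(qf''-q''f)\,ds=\gamma q\cdot\beta f-\beta q\cdot\gamma f. \tag{6}$$

It gives

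$$\xi_l(f'')=-\xi_{l-1}(f)\qquad\text{for } l\ge1,\ \text{whenever }\Pi_n\beta f=0. \tag{7}$$

This applies to $f=z_n$, since $\Pi_n\Pi_{n-1}=0$. It also gives $\xi_l(e_m)=\omega_m^{-l}e_m(1)$ for the even eigenfunctions. Every $\xi_l$ vanishes on odd functions.

**Lemma 7.** *In the coordinates*
$$w_0=x-i\xi_1(z_n),\qquad w_1=z_1+\xi_2(z_n)+iw_0q_2,\qquad w_j=z_j\quad(j\ge2),$$
*system (3) becomes $\dot w_0=-\delta w_0$ and $\dot w_j=iw_j''-\delta w_j$ for $1\le j\le n$, with*

$$\beta w_1=\xi_2(w_n)\begin{bmatrix}1\\1\end{bmatrix},\qquad \beta w_{j+1}=\Pi_j\gamma w_j\quad(1\le j<n). \tag{8}$$

*Moreover, $c\|v\|^2\preceq\|w\|^2\preceq C\|v\|^2$ with order two.*

*Proof.* The damping commutes with any linear change of variables, so we may compute with $\delta=0$. By (7), $\dot w_0=\xi_0(z_n)+\xi_1(z_n'')=0$. Since $q_2''=-1$,
$$\dot w_1=iz_1''+x-i\xi_1(z_n)=iz_1''+w_0=iw_1''.$$
The boundary condition follows from $\beta q_2=0$. The change of variables is triangular with absolutely bounded entries, and it alters only $x$ and $z_1$. The norms are therefore equivalent, and both squared norms are elementary forms of order two. ∎

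The next lemma is a sum-of-squares version of the multiplier estimate for boundary traces of the Schrödinger equation (see Machtyngier, 1994).

**Lemma 8.** *Let $\mu=\delta/960$ and $K\ge(1440/\delta)^2$. There is a Hermitian form $E$ on $L_2$, with $E(f)\le3\|f\|^2$, such that for all $f\in W^2$*

$$\tfrac12\|f\|^2\le E(f),\qquad \dot E(f)+\delta E(f)\le-\mu\big(\|f\|^2+|\gamma f|^2-K|\beta f|^2\big). \tag{9}$$

*Here $\dot E$ is the derivative in the direction $if''-\delta f$. For $f=w_j$, both inequalities hold in the sense of $\preceq$ with order four, and the first involves no boundary values.*

*Proof.* See Appendix A. ∎

## 5. Lyapunov Functions and Their Degree

We write $w_{n+1}=w_1$. By (8), the link from $w_j$ to $w_{j+1}$ transmits only parity $j$.

### 5.1 Uniform Exponential Stability

The *folded system* has as its PDE states the even and odd parts of the $z_j$, restricted to $[0,1]$. At $s=0$, the odd parts and the derivatives of the even parts vanish. It has the form (1) with $4n$ real PDEs, and no nonzero affine function satisfies its boundary conditions.

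**Theorem 9.** *For even $n\ge2$ and $0<\delta\le1/8$, $\bar A$ generates a strongly continuous semigroup with $\|e^{t\bar A}\|\le C\delta^{-1}e^{-\delta t/2}$. There is a Lyapunov operator of type (I) with condition number at most $C\delta^{-2}$. The folded system passes the test at an absolute degree.*

*Proof.* Take $K=(1440/\delta)^2$ and
$$V=|w_0|^2+\sum_{j=1}^n\Big(2K\,E\big(w_j^{[j]}\big)+E\big(w_{j+1}^{[j]}\big)\Big).$$
Each parity part of each $w_j$ occurs once, so $\frac12\|w\|^2\le V\le6K\|w\|^2$.

Put $f=w_j^{[j]}$ and $g=w_{j+1}^{[j]}$. By (8), $\beta f=0$. If $j<n$ then $\beta g=\gamma f$. If $j=n$ then $|\beta g|^2\le\frac12\|q_2\|^2\|f\|^2\le2\|f\|^2$. Summing (9) therefore gives $\dot V\le-\delta V$, so $\bar A$ is dissipative in the Hilbert norm $V^{1/2}$.

Solving $(I-\bar A)v=\tilde v$ by variation of constants leaves a square linear system for $x$, $z(-1)$ and $z'(-1)$. Dissipativity makes that system injective, hence solvable. Since $\mathcal D$ is dense, the Lumer–Phillips theorem gives the semigroup. The two bounds follow from the estimates for $V$ and Lemma 7.

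In the folded system the parity parts are themselves components of the state. An operator (4) applied to one of them, and restricted to either half of the interval, is an operator of the same degree on $[0,1]$. By the decomposition in Appendix A, the preceding inequalities thus read $\frac12\|w\|^2\preceq V$ and $\dot V\preceq-\frac\delta2\|w\|^2$ on $[0,1]$, with order four. Lemma 5 holds on $[0,1]$ with the same proof, and it gives (5). ∎

### 5.2 Lower Bound on the Separation Rank

For a form $V$, let $V_j(f)$ be its value at the state with $w_j=f$ and all other $w$-coordinates zero.

**Lemma 10.** *Let $V$ be a bounded nonnegative Hermitian form on $X$ with $\dot V\le0$ on $\mathcal D$.*

*(a) If $j<n$ and $f\in L_2$ has parity $j$, then $V_{j+1}(f)\le50\delta^2V_j(f)$.*

*(b) If $f$ lies in the span of the first $N$ even eigenfunctions, then $V_1(f)\le50\delta^2(\pi N)^8V_n(f)$.*

*Proof.* Fix $j\le n$ and use the eigenfunctions of parity $j$. Put $\rho_m=1$ if $j<n$, and $\rho_m=\omega_m^{-2}$ if $j=n$.

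*Step 1: Jordan chains.* The function $se_m'$ has parity $j$ and satisfies
$$\beta(se_m')=-(\omega_m+2)\gamma e_m,\qquad (se_m')''=-\omega_mse_m'-2\omega_me_m.$$
Let $\mathbf a_m$ be the state with $w_{j+1}=e_m$. Let $\mathbf b_m$ be the state with $w_j=e_m$ and $w_{j+1}=-\rho_mse_m'/(\omega_m+2)$. All other coordinates are zero. Both states satisfy (8), because the next link blocks parity $j$. Moreover,
$$\bar A\mathbf a_m=-(\delta+i\omega_m)\mathbf a_m,\qquad \bar A\mathbf b_m=-(\delta+i\omega_m)\mathbf b_m+\theta_m\mathbf a_m,\qquad \theta_m=\frac{2i\rho_m\omega_m}{\omega_m+2}.$$
By Lemma 6, $|\theta_m|\ge\frac25\rho_m$.

*Step 2: an inequality of Ingham type* (cf. Ingham, 1936). In $L_2(0,\infty)$ let
$$\phi_m(t)=\sqrt{2\delta}\,e^{-(\delta+i\omega_m)t},\qquad \psi_m(t)=(2\delta t-1)\phi_m(t).$$
Each pair $\phi_m,\psi_m$ is orthonormal. For $m\ne k$, put $\zeta=2\delta/(2\delta+i(\omega_m-\omega_k))$. The inner products between the two pairs take the values
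$$\zeta,\qquad \zeta(\zeta-1),\qquad \zeta\big(\zeta^2+(1-\zeta)^2\big).$$
Since $|\zeta|^2+|1-\zeta|^2=1$, each has modulus at most $|\zeta|\le4\delta/(\pi^2(m-k)^2)$. The moduli of the off-diagonal entries in a row of the Gram matrix therefore sum to at most $8\delta/3\le1/3$.

Let $Q=-\dot V\ge0$, and take finitely many $\mathbf c_m,\mathbf d_m\in\mathcal D$. Diagonalizing $Q$ on their span gives

$$\frac23\,\Sigma\le\int_0^\infty Q\Big(\sum_m(\phi_m\mathbf c_m+\psi_m\mathbf d_m)\Big)dt\le\frac43\,\Sigma,\qquad \Sigma=\sum_m\big(Q(\mathbf c_m)+Q(\mathbf d_m)\big). \tag{10}$$

*Step 3: comparison.* Let $v=\sum v_m$ be a finite sum with $v_m=\alpha_m\mathbf a_m+f_m\mathbf b_m$, and put $\mathbf d_m=\theta_mf_m\mathbf a_m/(2\delta)$. Then
$$e^{t\bar A}v=(2\delta)^{-1/2}\sum_m\big(\phi_m(t)(v_m+\mathbf d_m)+\psi_m(t)\mathbf d_m\big).$$
Since $V(v)=\int_0^\infty Q(e^{t\bar A}v)\,dt$, (10) gives $V(v)\ge(3\delta)^{-1}\sum Q(\mathbf d_m)$.

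Let $0\le\tau_m\le\rho_m$. Then $Q(\tau_mf_m\mathbf a_m)\le25\delta^2Q(\mathbf d_m)$, and the upper bound in (10) gives

$$V_{j+1}\Big(\sum\tau_mf_me_m\Big)\le\frac2{3\delta}\sum Q(\tau_mf_m\mathbf a_m)\le50\delta^2V(v). \tag{11}$$

Here $f_m=\langle w_j,e_m\rangle$, so the two ends of (11) are continuous in $v\in X$. The closed span of the $\mathbf a_m$ contains every state whose only nonzero coordinate is a $w_{j+1}$ of parity $j$. After adding the $\mathbf b_m$, it also contains every state whose only nonzero coordinate is a $w_j$ of parity $j$. Hence (11) holds for these states.

For (a), take $\tau_m=1$. For (b), take $j=n$, with $\tau_m=(\pi N)^{-4}$ for $m<N$ and $\tau_m=0$ otherwise. ∎

**Theorem 11.** *Let $n\ge2$ be even and $0<\delta\le1/8$. If a Lyapunov operator for (3), of either type, has finite separation rank $r$, then*

$$nr+5\ \ge\ \pi^{-1}(8\delta)^{-n/4}. \tag{12}$$

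*If it is coercive and of type (I), its condition number is at least $(8\delta)^{-2(n-1)}$, however large $r$ is.*

*Proof.* For type (I) put $\tilde V=V$. For type (II) put $\tilde V(v)=V(\bar A^{-1}v)$; the inverse exists by Theorem 9 and maps $X$ boundedly into $\mathbb C\times(W^2)^n$. In both cases, $\hat V(v)=\tilde V(v)+\tilde V(iv)$ is a bounded, positive definite Hermitian form that is nonincreasing along solutions. Lemma 10 applies to it.

Let $N=nr+5$, and let $f$ range over the complex span of the first $N$ even eigenfunctions. Write $f_\pm=1_{\{\pm s>0\}}f$. The function $f^\circ=f_+-f_-$ is odd. Let $\iota_jf$ denote the state with $z_j=f$ and all other original coordinates zero. We impose three sets of conditions.

1. We require $\xi_1(f)=\xi_2(f)=0$. The same identities hold for $f^\circ$ by parity. The change of variables in Lemma 7 then fixes $\iota_jf$ and $\iota_jf^\circ$.

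2. Let $F$ solve $iF''-\delta F=f_+$, with $F=0$ on $[-1,0]$. We require $F(1)=F'(1)=0$. Since $f$ is even, we then have $\bar A^{-1}\iota_jf_\pm=\iota_jF_\pm$, where $F_\pm(s)=F(\pm s)$.

3. Put $g_\pm=f_\pm$ for type (I) and $g_\pm=F_\pm''$ for type (II). These functions are supported in $\{\pm s\ge0\}$, and
$$\tilde V(\iota_jf)-\tilde V(\iota_jf^\circ)=4\langle\iota_jg_+,\chi_+\mathcal P\chi_-\iota_jg_-\rangle_X.$$
We require $\chi_+\mathcal P\chi_-$ to annihilate $\iota_jg_-$ and $i\iota_jg_-$ for every $j$. For a real functional $\lambda$, the pair $\lambda(g)=\lambda(ig)=0$ is one complex-linear condition. This step therefore imposes at most $nr$ complex conditions.

There are at most $N-1$ complex-linear conditions in total, so some $f\ne0$ satisfies all of them. For this $f$, we have $\hat V_j(f)=\hat V_j(f^\circ)$ for every $j$. Applying Lemma 10(a) to $f^\circ$ for odd $j$, and to $f$ for even $j$, gives

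$$\hat V_n(f)\le(50\delta^2)^{n-1}\hat V_1(f). \tag{13}$$

Lemma 10(b) now yields $\hat V_1(f)\le(50\delta^2)^n(\pi N)^8\hat V_1(f)$. Since $\hat V_1(f)>0$ and $50\delta^2\le(8\delta)^2$, (12) follows. The bound on the condition number follows from (13), because $\iota_1f$ and $\iota_nf$ have the same norm. ∎

### 5.3 The Degree of the LMI Test

Geometric weights handle the $n-1$ boundary links. The link through the ODE is handled by a correction of finite rank.

**Lemma 12.** *There is an absolute constant $\Omega_0$ with the following property. If $\Omega\ge\max\{\Omega_0,1/\delta\}$ and $N=\lceil\sqrt\Omega\,\rceil$, there is a quadratic form $H$ in the moments of $w_n$ of order at most $18N$ such that, on $\mathcal D$,*
$$H\ge-\tfrac12\|w_n\|^2,\qquad \dot H\le2|\xi_0(w_n)|^2-2\Omega^4|\xi_2(w_n)|^2+\tfrac12\|w_n\|^2.$$

*Proof.* See Appendix B. ∎

**Theorem 13.** *For even $n\ge2$ and $0<\delta\le1/8$, system (3) passes the test, and the least degree $d^*$ at which it does so satisfies (2).*

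*Proof.* By Lemma 3 with $m=d+1$, a solution of (5) has separation rank at most $4n(d+1)$. The lower bound then follows from (12).

For the upper bound, let $C_0=\max\{1440,\Omega_0\}$, $K=(C_0/\delta)^2$ and $\Omega=K^{n/4}$. Then $\Omega\ge C_0/\delta$, so Lemma 12 applies. Define
$$V=|w_0|^2+V_*+\mu H,\qquad V_*=\sum_{j=1}^nK^{n-j}E(w_j).$$

By (8), $|\beta w_{j+1}|\le|\gamma w_j|$ for $j<n$, so the boundary terms in (9) telescope. The remaining ones satisfy $|\gamma w_n|^2\ge2|\xi_0(w_n)|^2$ and $K^n|\beta w_1|^2=2\Omega^4|\xi_2(w_n)|^2$. Any valid inequality between elementary forms holds in the sense of $\preceq$. Hence
$$\dot V_*\preceq-\mu\Big(\sum_{j=1}^n\|w_j\|^2+2|\xi_0(w_n)|^2-2\Omega^4|\xi_2(w_n)|^2\Big).$$

Both $H$ and $\dot H$ are elementary of order $18N$, the latter by (6). Lemmas 8 and 12 therefore give
$$\tfrac14\|w\|^2\preceq V,\qquad \dot V\preceq-\tfrac\mu2\|w\|^2$$
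with order $18N$. The first relation involves no boundary values. By Lemmas 7 and 5, (5) holds at a degree $CN\le2C(C_0/\delta)^{n/4}$. Since $n\ge2$, the factor $2C$ can be absorbed into the base. ∎

## 6. Illustrations

### 6.1 Fixed Damping and Many Equations

Take $\delta=1/128$. By Theorem 9, all the rings share one overshoot bound and one decay rate, and they have Lyapunov operators with uniformly bounded condition numbers. Nevertheless,
$$\frac{2^n}{4\pi n^2}-2\le d^*\le C^n.$$
For $n=40$, the test is infeasible at every degree below $5\times10^7$. Every certificate it eventually returns has condition number at least $256^{\,n-1}$. The folded description of the same system needs only an LMI with blocks of size $O(n)$.

### 6.2 Convergence of the Certified Decay Rate

Fix $n$ and consider (3) with $\delta=1$. The operator $\bar A+\sigma I$ is the ring with damping $1-\sigma$. By Theorem 9 and the equation $\dot w_0=-w_0$, the supremum of the exponential decay rates is exactly $1$. Let $\sigma_d$ be the supremum of the $\sigma$ for which $\bar A+\sigma I$ passes the test at degree $d$.

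**Corollary 14.** *There are absolute constants $c,C$ such that, for every even $n\ge2$ and every $d\ge(8C)^{n/4}$,*
$$c\,d^{-4/n}\le1-\sigma_d\le C\,d^{-4/n}.$$

*Proof.* The upper bound is Theorem 13 with $\delta=Cd^{-4/n}\le1/8$.

Conversely, suppose the ring with a real damping $\delta$ passes at degree $d$. At a state whose only nonzero coordinate is $w_0$, we have $\dot V=-2\delta V$, so $\delta>0$. It follows that $\delta\ge\frac18(4\pi n^2(d+2))^{-4/n}$. This is (2) if $\delta\le1/8$, and it is trivial otherwise. Finally, $d+2\le3d$, and $(12\pi n^2)^{4/n}$ is bounded in $n$. ∎

Thus no rate $d^{-\alpha}$ with a fixed $\alpha>0$ holds for all constant-coefficient systems on which the hierarchy converges.

## 7. Conclusions

The semi-separable LMI test can require a degree exponential in the number of PDEs, even for uniformly stable systems with bounded data that it eventually certifies. On the ring (3), the exponent $n/4$ is sharp, and the original monomial cone attains it. Other separable bases, stronger positivity tests and non-coercive quadratic functions cannot remove the exponential growth. Folding does remove it for this family, because it admits Lyapunov operators that couple $z(s)$ directly with $z(-s)$.

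The examples are dispersive, and we make no claim about parabolic systems. It also remains open whether a preprocessing step of polynomial size can play the role of folding for general systems (1).

## References

- Ahmadi, A.A. and Jungers, R.M. (2016). Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Analysis: Hybrid Systems*, 21.
- Bajodek, M., Seuret, A. and Gouaisbaut, F. (2022). On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation. arXiv:2207.08423.
- Bastin, G. and Coron, J.-M. (2011). On boundary feedback stabilization of non-uniform linear 2×2 hyperbolic systems over a bounded interval. *Systems & Control Letters*, 60.
- Das, A., Shivakumar, S., Weiland, S. and Peet, M. (2018). Representation and stability analysis of PDE-ODE coupled systems. arXiv:1812.07186.
- Ingham, A.E. (1936). Some trigonometrical inequalities with applications to the theory of series. *Mathematische Zeitschrift*, 41.
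- Machtyngier, E. (1994). Exact controllability for the Schrödinger equation. *SIAM Journal on Control and Optimization*, 32.
- Peet, M.M. (2018). A new state-space representation for coupled PDEs and scalable Lyapunov stability analysis in the SOS framework. arXiv:1803.07290.
- Peet, M.M. (2026). Hierarchical stability and Lyapunov conditions for linear PDEs. arXiv:2603.17536.
- Seuret, A. and Gouaisbaut, F. (2015). Hierarchy of LMI conditions for the stability analysis of time-delay systems. *Systems & Control Letters*, 81.
- Zhao, Y., Zhao, T. and Gan, T. (2026). Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity. arXiv:2612.03890.

## Appendix A. Proof of Lemma 8

Put $h=\delta/240$, and define
$$Y(s)=\int_{-1}^s\big(f(\eta)-\xi_1(f)\big)d\eta,\qquad p=hsY,\qquad E(f)=\|f\|^2+\operatorname{Im}\langle Y',p\rangle+\|p\|^2.$$
Then $Y(\pm1)=0$, $\|f\|^2=\|Y'\|^2+2|\xi_1(f)|^2$, and $\|Y\|\le\|Y'\|\le\|f\|$. Hence $E\le3\|f\|^2$, and

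$$E=\tfrac12\|f\|^2+\tfrac12\|p\|^2+|\xi_1(f)|^2+\tfrac12\|Y'+ip\|^2. \tag{A.1}$$

This proves the first inequality in (9).

Let $\ell$ be the affine function that agrees with $f'$ at $\pm1$. Then $\|\ell\|\le|\gamma f'|\le|\beta f|+|\gamma f|$. In the undamped direction $f_t=if''$, we have $Y_t=i(Y''-\ell)$. Integration by parts gives

$$\begin{aligned}
\partial_t\|f\|^2&=-2\operatorname{Im}\big(\beta f\cdot\overline{\gamma f}\big),\\
\partial_t\operatorname{Im}\langle Y',sY\rangle&=-\operatorname{Im}\langle Y_t,Y+2sY'\rangle=2\|Y'\|^2-|\gamma Y'|^2+\operatorname{Re}\langle\ell,Y+2sY'\rangle,\\
\partial_t\|sY\|^2&=4\operatorname{Im}\langle Y',sY\rangle+2\operatorname{Im}\langle\ell,s^2Y\rangle.
\end{aligned}$$

We restore the damping and use $2\operatorname{Im}\langle Y',p\rangle=\|Y'\|^2+\|p\|^2-\|Y'-ip\|^2$. This yields
$$\dot E+\delta E=-\delta E+4h\|Y'\|^2+2h\|p\|^2-2h\|Y'-ip\|^2+\Gamma,$$
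where
$$\Gamma=-2\operatorname{Im}\big(\beta f\cdot\overline{\gamma f}\big)-h|\gamma Y'|^2+h\operatorname{Re}\langle\ell,Y+2sY'\rangle+2h^2\operatorname{Im}\langle\ell,s^2Y\rangle.$$
The form $\Gamma$ depends only on the boundary values of $f,f'$ and on the moments of $f$ of order at most four. By (A.1),

$$\dot E+\delta E\le-60h\|f\|^2+\Gamma. \tag{A.2}$$

The difference between the two sides is a nonnegative combination of $\|f\|^2$, $|\xi_1(f)|^2$, $\|p\|^2$ and $\|Y'\pm ip\|^2$.

Since $|\gamma Y'|^2\ge\frac12|\gamma f|^2-\|f\|^2$, Young's inequality gives
$$\begin{aligned}
\Gamma&\le2|\beta f||\gamma f|-\tfrac h2|\gamma f|^2+h\|f\|^2+5h\big(|\beta f|+|\gamma f|\big)\|f\|\\
&\le-\tfrac h4|\gamma f|^2+58h\|f\|^2+\tfrac9h|\beta f|^2.
\end{aligned}$$
The resulting bound on $\Gamma$ is an inequality between elementary forms of order four. Together with (A.2) it proves (9), because $\mu=h/4$ and $K\ge36/h^2$.

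Finally, let $f$ be $w_j$ or one of its parity parts. It differs from $z_j$, or from the corresponding part of $z_j$, by at most the term $\xi_2(z_n)+iw_0q_2$. Elementary forms therefore remain elementary of order four, in the folded coordinates in the case of a parity part. The constant $\xi_2(z_n)$ drops out of $Y$. Hence $p$ and $Y'\pm ip$ have the form $U(s)x+\mathcal Rz$ with degree four, as Definition 4 requires. ∎

## Appendix B. Proof of Lemma 12

Choosing $\Omega_0$ large makes $N$ exceed any prescribed absolute constant. We have $1/\delta\le\Omega\le N^2\le4\Omega$. Put $M=\lceil\log N\rceil$ and $\nu_l=\Omega^l\xi_l(w_n)$. Throughout, the $e_m$ are the even eigenfunctions and $f_m=\langle w_n,e_m\rangle$.

*Step 1: interpolation between the $\nu_l$.* By (7), $\dot\nu_l=-\delta\nu_l-i\Omega\nu_{l-1}$ for $l\ge1$. Hence $S_l=\operatorname{Im}(\nu_{l+1}\bar\nu_l)$ satisfies
$$\dot S_l+2\delta S_l=\Omega\big(\operatorname{Re}(\nu_{l+1}\bar\nu_{l-1})-|\nu_l|^2\big)\le\tfrac\Omega2\big(|\nu_{l+1}|^2-2|\nu_l|^2+|\nu_{l-1}|^2\big).$$
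Let $S=\frac4\Omega\big(S_1+2\sum_{l=2}^{M-1}S_l\big)$. The weighted second differences telescope to $|\nu_0|^2-|\nu_2|^2+2|\nu_M|^2-2|\nu_{M-1}|^2$. Therefore

$$\dot S\le2|\nu_0|^2-2|\nu_2|^2+4\big(|\nu_M|^2+|S|\big). \tag{B.1}$$

*Step 2: the remainder is small on the high modes.* For $l\ge1$,
$$\nu_l=\sum_m(\Omega/\omega_m)^le_m(1)f_m,\qquad |e_m(1)|\le1.$$
By Lemma 6, $\Omega/\omega_m\le2N^2$ for all $m$, and $\Omega/\omega_m\le(N/(\pi m))^2$ for $m\ge N$. Since $\sum_{m\ge N}(N/m)^4\le2N$, the Cauchy–Schwarz inequality gives, for $1\le l\le M$,
$$|\nu_l|^2\le2N(2N^2)^{2M}\sum_{m<N}|f_m|^2+4N\pi^{-4l}\|w_n\|^2.$$
Also $|S|\le32N^{-2}\sum_{l=1}^M|\nu_l|^2$ and $\pi^{-4M}\le N^{-4}$. For large $N$ we obtain

$$|\nu_M|^2+|S|\le\frac2N\|w_n\|^2+\Lambda\sum_{m<N}|f_m|^2,\qquad \Lambda=e^{C\log^2N}. \tag{B.2}$$

*Step 3: the low modes.* For $m<N$, we have $\sqrt{\omega_m}\le\pi N$. The Taylor polynomial of $e_m$ of degree $18N$ therefore approximates $e_m$ and its first two derivatives uniformly, within
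$$\frac{(\pi N)^{18N+2}}{(18N)!}\le(\pi N)^22^{-18N}.$$
Subtracting a constant of at most twice this size gives an even real polynomial $p_m$ with $\beta p_m=0$. For large $N$,
$$\|p_m-e_m\|\le e^{-N},\qquad \|p_m''+\omega_mp_m\|\le e^{-N}.$$

By (6), $\langle w_n'',p_m\rangle=\langle w_n,p_m''\rangle$. The derivative of $\langle w_n,p_m\rangle$ thus differs from $-(\delta+i\omega_m)\langle w_n,p_m\rangle$ by at most $e^{-N}\|w_n\|$. Hence $G=\sum_{m<N}|\langle w_n,p_m\rangle|^2$ satisfies

$$\dot G\le-\delta G+\delta^{-1}Ne^{-2N}\|w_n\|^2,\qquad \sum_{m<N}|f_m|^2\le2G+2Ne^{-2N}\|w_n\|^2. \tag{B.3}$$

For large $N$, (B.2) and (B.3) give
$$|\nu_M|^2+|S|\le\tfrac3N\|w_n\|^2+2\Lambda G. \tag{B.4}$$

*Step 4: the correction.* Put $H=S+8\delta^{-1}\Lambda G$. It depends only on moments of $w_n$ of order at most $\max\{2M-2,18N\}=18N$. By (B.4), $H\ge-\frac3N\|w_n\|^2$. By (B.1), (B.3), (B.4) and $\delta^{-2}\le N^4$,
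$$\dot H\le2|\nu_0|^2-2|\nu_2|^2+\Big(\frac{12}N+8N^5\Lambda e^{-2N}\Big)\|w_n\|^2.$$
Both $3/N$ and the last bracket are at most $\frac12$ once $N$ exceeds an absolute constant. Since $\nu_0=\xi_0(w_n)$ and $|\nu_2|^2=\Omega^4|\xi_2(w_n)|^2$, the lemma follows. ∎
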